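\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}_{e}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{A Direct Proof of the Variational Inequality\\
for the American Bond Put\\ in the Heath-Jarrow-Morton Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiarolla and De Angelis proved that the price of an American Put on a Zero
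Coupon Bond in a one-factor Heath-Jarrow-Morton model solves an infinite
dimensional variational inequality in a Gauss-Sobolev space, and that it is
optimal to exercise when the price first meets the payoff. We give a short proof
of this theorem which uses no approximating obstacle problems and no existence or
regularity theory for PDE's.

The main step identifies the bilinear form of the problem with minus the time
derivative at zero of the pricing semigroup, on functions that are only locally
Lipschitz. The inequality then follows from the supermartingale property of the
discounted price. As in the original theorem, the Gaussian covariance $Q$
satisfies $\Tr[AQA^*]<\infty$, where $A=\partial/\partial x$, and the volatility
is bounded and of the form $Q\vartheta$. Here $\vartheta$ need only be Lipschitz.
\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91G30, 60G40, 49J40, 35R15.
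\vspace{6pt}

\noindent\textbf{Key words:} American bond options, HJM model, optimal stopping,
variational inequalities, Gaussian measures, splitting.

\section{Introduction}

The price of an American option is the value of an optimal stopping problem. When
the underlying is a diffusion in $\R^n$, that value is classically described by a
variational inequality (cf.~\cite{BL}, \cite{JLL}). For options on bonds the
natural state variable is the whole curve of forward rates. In the model of
D.~Heath, R.~Jarrow and A.~Morton \cite{HJM} (HJM), written in terms of the time
to maturity $x$, this curve is a diffusion $r_t(\cdot)$ in a Hilbert space. A Put
with strike $K<1$ on a Zero Coupon Bond, both maturing at $T$, is worth
\[
V(t,h)=\sup_{t\le\tau\le T}\E\Big\{e^{-\int_t^\tau r_s(0)ds}
\Big[K-e^{-\int_0^{T-\tau}r_\tau(x)dx}\Big]^+\,\Big|\,r_t=h\Big\}.
\]
The drift of $r$ contains the unbounded operator $A=\partial/\partial x$, the
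noise is one dimensional, the discount rate is unbounded and the payoff is not
smooth.

M.B.~Chiarolla and T.~De~Angelis (\cite{CD}, Theorems 6.1 and 6.3) showed that
$V$ nevertheless solves a variational inequality with respect to a Gaussian
measure $\mu$ compatible with $A$ and with the volatility, and they found an
optimal exercise time. Their proof builds on their companion paper \cite{CD2} and
has four nested approximations. The payoff is mollified, $A$ is replaced by its
Yosida approximation, the dynamics is projected on $\R^n$ and made non-degenerate,
and $\R^n$ is replaced by a ball. The last problem is solved by the $W^{2,p}$
theory of obstacle problems. The inequality and the optimal time are then carried
back through the four limits.

Other treatments of infinite dimensional optimal stopping use different notions of
solution. Viscosity solutions are studied in \cite{GS}, solutions in $L^2$ of an
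excessive measure in \cite{BM}, and mild solutions in \cite{FMT} and, recently, in
\cite{BF}. For the Gaussian formulation of \cite{CD} we know of no proof other
than the one just described.

In this paper we prove the result of \cite{CD} by working with $V$ itself. Our
hypotheses (Assumptions \ref{ass1} and \ref{ass2}) are those of \cite{CD}, with one
differentiability condition relaxed to a Lipschitz condition. Let $\Psi$ be the
payoff and $P_\eps$ the pricing semigroup, and consider the loss incurred by giving
up the right to exercise for a time $\eps$,
\[
R_\eps:=V(t-\eps,\cdot)-P_\eps V(t,\cdot).
\]
Elementary optimal stopping gives $R_\eps\ge0$ and $(V-\Psi)R_\eps=o(\eps)$. These
are the two halves of the variational inequality, provided that
$R_\eps/\eps$ has the expected weak limit. So everything rests on the linear
formula
\begin{equation}\label{key0}
\lim_{\eps\downarrow0}\frac1\eps\int(f-P_\eps f)\,\phi\,d\mu=a_\mu(f,\phi),
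\end{equation}
where $a_\mu$ is the bilinear form of \cite{CD} and $f$ is locally Lipschitz with
exponentially growing constants. It\^o's formula does not apply to such $f$, and
$\mu$ is not assumed to be invariant or even quasi-invariant for $r$. We obtain
\eqref{key0} by splitting $r_\eps$, up to $o(\eps)$, into a drift step and a move
along the flow of the volatility. Each of the two is handled by one Gaussian
integration by parts.

Several ingredients are borrowed. Running the flow of the volatility at a Brownian
time goes back to Doss \cite{Doss} and Sussmann \cite{Sus}. The splitting is
familiar in numerical analysis (cf.~\cite{NiVi}, and \cite{DT} in Hilbert spaces),
and we check it by Milstein's expansion \cite{Mil}. Quotients such as
$R_\eps/\eps$ are Meyer's approximate Laplacians \cite{Mey}. In finite dimensions
the passage from the supermartingale property to an inequality between
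distributions appears for instance in \cite{LM}. The results of Section
\ref{sec-price} are known (cf.~\cite{CD}, and \cite{EK} for the general theory) and
we include short proofs. Our contribution is the proof of \eqref{key0} and its use
in place of the approximation scheme. No result of \cite{CD} or \cite{CD2} is used.
Besides textbook facts on the model and on Gaussian measures, we quote a maximal
inequality for stochastic convolutions and Phelps' version of Rademacher's theorem.

Section \ref{sec-model} recalls the model. Section \ref{sec-price} deals with the
regularity of $V$ and with optimal exercise. Section \ref{sec-gauss} contains the
two integrations by parts, and Section \ref{sec-short} the proof of \eqref{key0}.
The variational inequality is derived in Section \ref{sec-vi}. A routine fact on
Sobolev spaces is checked in the Appendix.

\section{The forward rate model}\label{sec-model}

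Fix $T>0$ and a real Brownian motion $B$ on $(\Omega,\mathcal F,\mathbb P)$, with
completed natural filtration $(\mathcal F_s)_{s\ge0}$. Let $w:\R_+\to[1,\infty)$ be
non-decreasing and $C^1$, with $w^{-1/3}\in L^1(\R_+)$. The state space $\cH$
consists of the absolutely continuous $h:\R_+\to\R$ with
\[
\|h\|^2:=|h(0)|^2+\int_0^\infty|h'(x)|^2w(x)dx<\infty .
\]
We use the following facts from \cite{Fil}, Chapter 5. The space $\cH$ is a
separable Hilbert space and $\sup_x|h(x)|\le C\|h\|$. The shifts
$S(s)h=h(s+\cdot)$ form a $C_0$-semigroup with generator $Ah=h'$. The map
$g\mapsto g\int_0^{\cdot}g$ sends $\cH^0:=\{g\in\cH:g(\infty)=0\}$ into $\cH$ and
is Lipschitz on bounded sets. Here and below $C$ is a constant which may change
from line to line, but never depends on the time variables or on the points of
$\cH$ involved.

\begin{ass}\label{ass1}
The map $\sigma:\cH\to\cH^0$ is bounded and Lipschitz continuous.
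\end{ass}

This assumption is in force throughout. The HJM drift
$F_\sigma(h):=\sigma(h)\int_0^\cdot\sigma(h)(x)dx$ is then bounded and Lipschitz as
well. Hence for each $h\in\cH$ the equation
\begin{equation}\label{mild}
r^h_s=S(s)h+\int_0^sS(s-y)F_\sigma(r^h_y)dy+\int_0^sS(s-y)\sigma(r^h_y)dB_y
\end{equation}
has a unique continuous adapted solution, and the solutions form a time-homogeneous
Markov family (cf.~\cite{DZ}, Chapters 7 and 9). Set
$\Gamma^h:=\sup_{s\le T}\|r^h_s\|$.

\begin{lemma}\label{lem-est}
For $c>0$ and $q\ge2$ there is $C$ such that, for $0<\eps\le T$,
\begin{align}
\E\big\{e^{c\Gamma^h}\big\}&\le Ce^{C\|h\|},&& h\in\cH,\label{e1}\\
\E\Big\{\sup_{s\le T}\|r^h_s-r^g_s\|^2\Big\}&\le C\|h-g\|^2,&& h,g\in\cH,\label{e2}\\
\E\Big\{\sup_{s\le\eps}\|r^h_s-h\|^q\Big\}&\le C(1+\|Ah\|)^q\eps^{q/2},
&& h\in D(A).\label{e3}
\end{align}
\end{lemma}

\begin{proof}
For a $C_0$-semigroup of contractions $S$ on a Hilbert space, a progressively
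measurable $X$ and $q\ge2$, one has (cf.~\cite{NV}, Theorem 1.1)
\begin{equation}\label{max}
\E\Big\{\sup_{s\le\eps}\Big\|\int_0^sS(s-y)X_ydB_y\Big\|^q\Big\}
\le(C_0\sqrt q\,)^q\,\E\Big\{\Big(\int_0^\eps\|X_y\|^2dy\Big)^{q/2}\Big\}
\end{equation}
with $C_0=10$. In our case
$|h(s)|^2\le(1+s)\big(|h(0)|^2+\int_0^s|h'|^2\big)$ and $w\ge1$ is non-decreasing,
so $\|S(s)h\|^2\le(1+s)\|h\|^2$. Thus $e^{-s/2}S(s)$ is a contraction, and
\eqref{max} holds for the shifts with $C_0=10e^{T/2}$.

Since $\sigma$ and $F_\sigma$ are bounded, it follows that
$\E\{\sup_{s\le\eps}\|r^h_s-S(s)h\|^q\}\le(C\sqrt{q\eps}\,)^q$, with $C$ independent
of $q$. Summing the exponential series gives \eqref{e1}, and
$\|S(s)h-h\|\le Cs\|Ah\|$ gives \eqref{e3}. Finally \eqref{e2} follows from
\eqref{max} with $q=2$ and Gronwall's lemma.
\end{proof}

\section{The pricing problem, regularity of the price, and optimal exercise}
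\label{sec-price}

Fix $0<K<1$. The payoff, the discount factor and the pricing semigroup are
\[
\Psi(t,h):=\Big[K-e^{-\int_0^{(T-t)^+}h(x)dx}\Big]^+,\qquad
\Theta^h_s:=e^{-\int_0^sr^h_y(0)dy},\qquad
P_sf(h):=\E\big\{\Theta^h_sf(r^h_s)\big\}.
\]
By time-homogeneity we may count time from the valuation date $t\in[0,T]$. With
$G^{t,h}_s:=\Theta^h_s\Psi(t+s,r^h_s)$, the price of the option is
\begin{equation}\label{V}
V(t,h):=\sup_{0\le\tau\le T-t}\E\big\{G^{t,h}_\tau\big\}
=\sup_{0\le\tau\le T}\E\big\{G^{t,h}_\tau\big\},
\end{equation}
where $\tau$ runs over stopping times. The two suprema agree because $\Psi(t,h)=0$
for $t\ge T$. Clearly $V\ge\Psi\ge0$ and $V(T,\cdot)=0$.

\begin{prop}\label{prop-lip}
Let $U$ be either $\Psi$ or $V$. For $t,t'\in[0,T]$ and $h,g\in\cH$,
\begin{equation}\label{lipV}
|U(t,h)-U(t',g)|\le Ce^{C(\|h\|+\|g\|)}\big(|t-t'|+\|h-g\|\big).
\end{equation}
In particular $U(t,h)\le Ce^{C\|h\|}$.
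\end{prop}

\begin{proof}
The function $x\mapsto[K-e^x]^+$ is $1$-Lipschitz, so
$|\Psi(t,h)-\Psi(t',g)|\le C(\|h\|\,|t-t'|+\|h-g\|)$ for all $t,t'\ge0$. Using also
$\Psi\le1$, $\Theta^h_s\le e^{C\Gamma^h}$ and $|e^x-e^y|\le(e^x+e^y)|x-y|$, we get
\[
\sup_{s\le T}\big|G^{t,h}_s-G^{t',g}_s\big|\le Ce^{C(\Gamma^h+\Gamma^g)}
\Big(|t-t'|+\sup_{s\le T}\|r^h_s-r^g_s\|\Big).
\]
The second supremum in \eqref{V} is over a set that does not depend on $t$. Hence
\eqref{lipV} for $V$ follows from H\"older's inequality, \eqref{e1} and \eqref{e2}.
For the last claim take $(t',g)=(T,h)$.
\end{proof}

Define, for $0\le s\le T-t$,
\begin{equation}\label{tau}
Y^{t,h}_s:=\Theta^h_sV(t+s,r^h_s),\qquad
\tau^*(t,h):=\inf\big\{s\ge0:V(t+s,r^h_s)=\Psi(t+s,r^h_s)\big\}.
\end{equation}
The processes $G^{t,h}\le Y^{t,h}$ are continuous, are dominated by the integrable
variable $Ce^{C\Gamma^h}$, and vanish at $T-t$. So $\tau^*(t,h)\le T-t$ is a stopping
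time, at which the two processes are equal.

\begin{theorem}\label{thm-stop}
The process $Y^{t,h}$ is a supermartingale, $\tau^*=\tau^*(t,h)$ is optimal in
\eqref{V}, and
\begin{equation}\label{mart}
V(t,h)=\E\big\{Y^{t,h}_{\tau^*\wedge s}\big\},\qquad0\le s\le T-t.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: The supermartingale property.} Fix $s<T-t$ and set
$\delta:=2^{-n}(T-t-s)$. Define $v^n_{2^n}:=0$ and
$v^n_k:=\max\{\Psi(t+s+k\delta,\cdot),P_\delta v^n_{k+1}\}$ for $0\le k<2^n$. By
backward induction and the Markov property, $v^n_0(g)$ is the value of stopping
$G^{t+s,g}$ on the grid $\{k\delta\}$, and $P_sv^n_0(h)$ is the value of stopping
$G^{t,h}$ on the grid $\{s+k\delta\}$. The latter is at most $V(t,h)$. Rounding
stopping times up to the grid and using dominated convergence, we see that
$v^n_0\uparrow V(t+s,\cdot)$. Therefore $P_sV(t+s,\cdot)\le V(t,\cdot)$, and this is
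trivial for $s=T-t$. By the Markov property $Y^{t,h}$ is a supermartingale.
\vspace{4pt}

\noindent\emph{Step 2: Optimality.} Drop the superscripts and take stopping times
$\tau_n\le T-t$ with $\E\{G_{\tau_n}\}\to V(t,h)$. Optional sampling gives
\[
0\le\E\{Y_{\tau_n}-G_{\tau_n}\}\le V(t,h)-\E\{G_{\tau_n}\}\to0,
\]
so $Y_{\tau_n}-G_{\tau_n}\to0$ a.s.~along a subsequence. Along it, every limit point
of $\tau_n$ is a zero of $Y-G$, hence $\tau_n\wedge\tau^*\to\tau^*$ a.s. As
$\E\{Y_{\tau_n\wedge\tau^*}\}\ge\E\{Y_{\tau_n}\}\ge\E\{G_{\tau_n}\}$, dominated
convergence yields $\E\{Y_{\tau^*}\}\ge V(t,h)$. Both remaining claims follow from
\[
V(t,h)\ge\E\{Y_{\tau^*\wedge s}\}\ge\E\{Y_{\tau^*}\}=\E\{G_{\tau^*}\}.\qedhere
\]
\end{proof}

\section{Differentiation under a Gaussian measure}\label{sec-gauss}

\subsection{The measure, the spaces and the bilinear form}

Let $(\varphi_i)\subset D(A)$ be an orthonormal basis of $\cH$ and write
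$h_i:=\langle h,\varphi_i\rangle$. Let $Q\varphi_i=\lambda_i\varphi_i$ with
$\lambda_i>0$ and $\sum_i\lambda_i<\infty$, and let $\mu$ be the centered Gaussian
measure on $\cH$ with covariance $Q$. We write $(f,\phi)_\mu:=\int f\phi\,d\mu$.
From now on we also assume the following.

\begin{ass}\label{ass2}
\textbf{(1)} $\Tr[AQA^*]=\sum_i\lambda_i\|A\varphi_i\|^2<\infty$.
\textbf{(2)} $\sigma=Q\vartheta$ for a Lipschitz map $\vartheta:\cH\to\cH$.
\end{ass}

In \cite{CD} the map $\vartheta$ has a bounded continuous derivative, which implies
(2).\footnote{This is so even if the derivative is only taken along the
$\varphi_i$. In that case $\vartheta$ is Lipschitz on their linear span, each
coordinate $\vartheta_i=\sigma_i/\lambda_i$ is continuous on $\cH$, and Fatou's lemma
extends the Lipschitz bound to $\cH$.}
Condition (1) has two consequences. First, since $A$ is closed, $Q$ maps $\cH$ into
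$D(A)$ and $AQ$ is bounded. Thus
\begin{equation}\label{Asigma}
\|(S(s)-I)\sigma(g)\|\le Cs(1+\|g\|),\qquad g\in\cH,\ s\le T.
\end{equation}
Second, for independent standard normal $\xi_i$ the series
$\sum_i\sqrt{\lambda_i}\,\xi_i\varphi_i$, whose law is $\mu$, converges in mean
square in the graph norm of $A$. So $\mu$ is a Gaussian measure on the Hilbert space
$D(A)$. By Fernique's theorem (cf.~\cite{DZ}, Chapter 2) every function of the form
\begin{equation}\label{N}
N(h)=Ce^{C(\|h\|+\|Ah\|)}
\end{equation}
belongs to $L^q(\mu)$ for all $q<\infty$. The letter $N$ will always denote such a
function, with constants that may change from line to line.

Let $W^{1,2}(\mu)$ be the domain of the closure in $L^2(\mu)$ of the gradient $D$,
initially defined on $C^1_b$ functions of finitely many coordinates (cf.~\cite{DP},
Chapter 10). For $1<p<\infty$ and $1/p+1/p'=1$, the space used in \cite{CD} is
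\[
\cV^p:=\big\{v\in W^{1,2}(\mu):\ v\in L^{2p}(\mu),\ Dv\in L^{2p'}(\mu;\cH)\big\},
\]
normed by the sum of these two norms.

\begin{definition}
A function $f:\cH\to\R$ belongs to $\Lip$ if for some $c>0$
\begin{equation}\label{lipe}
|f(0)|\le c,\qquad|f(h)-f(g)|\le c\,e^{c(\|h\|+\|g\|)}\|h-g\|,\qquad h,g\in\cH.
\end{equation}
\end{definition}

The class $\Lip$ is an algebra, and it contains $V(t,\cdot)$ and $\Psi(t,\cdot)$. By
\cite{Ph}, a locally Lipschitz map from $\cH$ into $\R$ or $\cH$ is G\^ateaux
differentiable a.e.~for every non-degenerate Gaussian measure. In particular
$D\sigma$ exists $\mu$-a.e. If $f\in\Lip$, then $|f|+\|Df\|\le N$ a.e., and Fubini's
theorem and integration by parts in the variable $h_i$ give
\begin{equation}\label{ibp0}
\int D_if\,d\mu=\lambda_i^{-1}\int h_if\,d\mu .
\end{equation}
Moreover $\Lip\subset\cV^p$, and the G\^ateaux and Sobolev gradients agree (cf.~the
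Appendix).

For a vector field $Z$ write $\partial_Zf:=\langle Z,Df\rangle$. The bilinear form of
\cite{CD} is
\begin{gather}
a_\mu(f,\phi):=\int\Big[\tfrac12\,\partial_\sigma f\,\partial_\sigma\phi
+\langle\hat C(h)-Ah,Df\rangle\,\phi+h(0)f\phi\Big]\mu(dh),\label{form}\\
\hat C(h):=\tfrac12\big(\Tr[D\sigma]\sigma+D\sigma\cdot\sigma-2F_\sigma\big)(h)
-\tfrac12\langle\vartheta(h),h\rangle\,\sigma(h).\nonumber
\end{gather}
Here $\Tr[D\sigma]=\sum_i\lambda_iD_i\vartheta_i$ is bounded, so all coefficients are
bounded by $N$. By H\"older's inequality $a_\mu$ is well defined on
$\Lip\times W^{1,2}(\mu)$ and continuous on $\cV^p\times\cV^p$.

\begin{remark}
In \cite{CD} the vector $\langle\vartheta(h),h\rangle\sigma(h)$ is written
$\sigma\sigma^*(h)Q^{-1}h$. The term containing $A$ is defined there as the
continuous extension to $\cV^p$ of $f\mapsto\int\langle h,A^*Df\rangle\phi\,d\mu$,
starting from trigonometric polynomials with frequencies in $D(A^*)$. Since
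$\mu(D(A))=1$, that extension is $\int\langle Ah,Df\rangle\phi\,d\mu$, as in
\eqref{form}.
\end{remark}

\subsection{Derivatives along vector fields}

Let $Z=Q\eta$ be a bounded vector field with $\eta:\cH\to\cH$ Lipschitz. We have in
mind $Z=\sigma$ and constant fields in $\mathrm{span}\{\varphi_i\}$. Let
$(\Phi^Z_y)_{y\in\R}$ be the flow of the ODE $\dot h=Z(h)$. For $\phi\in W^{1,2}(\mu)$
set
\[
\partial_Z^*\phi:=-\partial_Z\phi+\big(\langle\eta(h),h\rangle-\Tr[DZ]\big)\phi .
\]
This function belongs to $L^{3/2}(\mu)$.

\begin{lemma}\label{lem-flow}
Let $f\in\Lip$, $\phi\in W^{1,2}(\mu)$ and $f^y:=f\circ\Phi^Z_y$. Then
$J(y):=(f^y,\phi)_\mu$ is twice differentiable on $\R$, with
\begin{equation}\label{J}
J'(y)=(\partial_Zf^y,\phi)_\mu=(f^y,\partial_Z^*\phi)_\mu,\qquad
J''(y)=(\partial_Zf^y,\partial_Z^*\phi)_\mu,
\end{equation}
and $|J''(y)|\le Ce^{C|y|}$.
\end{lemma}

\begin{proof}
Let $\psi\in\Lip$, and let $\phi$ first be a $C^1_b$ function of finitely many
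coordinates. Apply \eqref{ibp0} to $\psi\phi Z_i$ and sum over $i$. Since
$Z_i=\lambda_i\eta_i$ and $|D_iZ_i|\le C\lambda_i$, the partial sums are dominated by
$N$, and we obtain
\begin{equation}\label{ibp}
(\partial_Z\psi,\phi)_\mu=(\psi,\partial_Z^*\phi)_\mu .
\end{equation}
Both sides are continuous in $\phi\in W^{1,2}(\mu)$, so \eqref{ibp} holds for all
such $\phi$.

The map $\Phi^Z_y$ is $e^{C|y|}$-Lipschitz and moves points by at most $C|y|$. Hence
$f^y\in\Lip$ and $\|Df^y\|\le e^{C|y|}N$. Now $f^{y+\delta}=f^y\circ\Phi^Z_\delta$ and
$\|\Phi^Z_\delta(h)-h-\delta Z(h)\|\le C\delta^2$. Therefore, for fixed $y$,
\[
(f^{y+\delta}-f^y)/\delta\to\partial_Zf^y\qquad\text{as }\delta\to0,
\]
wherever $f^y$ is G\^ateaux differentiable. For $|\delta|\le1$ the quotients are
bounded by $e^{C|y|}N$, so they also converge in $L^3(\mu)$. Pairing with $\phi$ and
using \eqref{ibp} gives $J'$. Pairing with $\partial^*_Z\phi$ then gives $J''$ and its
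bound.
\end{proof}

The drift of $r$ need not take values in $Q(\cH)$, and it is not continuous. The next
lemma requires neither property.

\begin{lemma}\label{lem-drift}
Let $f_\eps$, $0<\eps\le T$, satisfy \eqref{lipe} with a common constant and converge
pointwise to $f$ as $\eps\downarrow0$. Let $b$ be a measurable vector field with
$\|b(h)\|\le C(1+\|Ah\|)$ $\mu$-a.e. Then, as $\eps\downarrow0$,
\[
q_\eps[b](h):=\frac{f_\eps(h+\eps b(h))-f_\eps(h)}{\eps}
\ \rightharpoonup\ \partial_bf(h)\qquad\text{weakly in }L^2(\mu).
\]
\end{lemma}

\begin{proof}
First take a constant field $z\in\mathrm{span}\{\varphi_i\}$ in place of $b$. For
$\phi\in W^{1,2}(\mu)$, \eqref{J} and dominated convergence give
\[
(q_\eps[z],\phi)_\mu=\int_0^1\big(f_\eps(\cdot+\eps yz),\partial_z^*\phi\big)_\mu dy
\ \to\ (f,\partial^*_z\phi)_\mu=(\partial_zf,\phi)_\mu .
\]
As $|q_\eps[z]|\le N$, we get $(q_\eps[z],\phi)_\mu\to(\partial_zf,\phi)_\mu$ for all
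$\phi\in L^2(\mu)$. Multiplying $\phi$ by indicator functions, we obtain the claim for
every measurable field $z$ taking finitely many values in
$\mathrm{span}\{\varphi_i\}$.

For such a field $z$, as soon as $\eps\sup_h\|z(h)\|\le1$, \eqref{lipe} gives
\[
\big|q_\eps[b]-q_\eps[z]\big|+|\partial_bf-\partial_zf|\le N\,\|b-z\|
\qquad\mu\text{-a.e.},
\]
with $N$ independent of $z$. Hence
\[
\limsup_{\eps\downarrow0}\big|(q_\eps[b]-\partial_bf,\phi)_\mu\big|
\le\|N\|_{L^4(\mu)}\|b-z\|_{L^4(\mu;\cH)}\|\phi\|_{L^2(\mu)}.
\]
These fields $z$ are dense in $L^4(\mu;\cH)$, which completes the proof.
\end{proof}

\section{Short time behaviour of the pricing semigroup}\label{sec-short}

Let $\mathcal D$ be the set of $h\in D(A)$ at which $\sigma$ is G\^ateaux
differentiable, so that $\mu(\mathcal D)=1$. Write $\Phi:=\Phi^\sigma$ and introduce
the Stratonovich drift
\[
b(h):=Ah+F_\sigma(h)-\tfrac12D\sigma(h)\cdot\sigma(h),\qquad h\in\mathcal D .
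\]

We shall use the following convention for real or $\cH$-valued random variables
$X_\eps(h)$. We write $X_\eps=O(\eps^\alpha)$ if
\[
\E\{\|X_\eps(h)\|^2\}^{1/2}\le N(h)\,\eps^\alpha,\qquad h\in\mathcal D,\ 0<\eps\le T.
\]
We write $X_\eps=o(\eps^\alpha)$ if \emph{in addition}
$\eps^{-\alpha}\E\{\|X_\eps(h)\|^2\}^{1/2}\to0$ as $\eps\downarrow0$, for each
$h\in\mathcal D$. By It\^o's isometry, integrating an adapted process against $B$ over
$[0,\eps]$ raises either order by $1/2$. By dominated convergence, for non-random
$X_\eps$,
\begin{equation}\label{dct}
X_\eps=o(\eps)\quad\Longrightarrow\quad\eps^{-1}X_\eps\to0\ \text{ in }L^2(\mu).
\end{equation}

\begin{lemma}\label{lem-split}
One has $r^h_\eps=\Phi_{B_\eps}(h+\eps b(h))+o(\eps)$.
\end{lemma}

\begin{proof}
Write $r=r^h$, $\sigma_0=\sigma(h)$ and $\kappa=D\sigma(h)\cdot\sigma(h)$. We show
that both sides are equal to
\begin{equation}\label{milstein}
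h+\eps b(h)+\sigma_0B_\eps+\tfrac12\kappa B_\eps^2+o(\eps).
\end{equation}
Since $\sigma$ is bounded, Lipschitz and differentiable at $h$,
\begin{equation}\label{rho}
\sigma(h+y\sigma_0)=\sigma_0+y\kappa+y\rho(y),\qquad
\|\rho(y)\|\le C,\quad\lim_{y\to0}\rho(y)=0 .
\end{equation}

\noindent\emph{Step 1: The diffusion.} Consider \eqref{mild} at time $\eps$. By strong
continuity of $S$ and continuity of $r$, the first two terms add up to
$h+\eps Ah+\eps F_\sigma(h)+o(\eps)$. By \eqref{Asigma}, removing the semigroup from
the third term costs $O(\eps^{3/2})$. Thus
\begin{equation}\label{euler}
r_\eps=h+\eps\big(Ah+F_\sigma(h)\big)+\int_0^\eps\sigma(r_s)dB_s+o(\eps).
\end{equation}
By \eqref{e3}, $\sigma(r_s)=\sigma_0+O(s^{1/2})$, so \eqref{euler} gives
$r_s=h+\sigma_0B_s+O(s)$. Then \eqref{rho} improves the first estimate to
$\sigma(r_s)=\sigma_0+\kappa B_s+o(s^{1/2})$. Insert this in \eqref{euler} and use
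$\int_0^\eps B_sdB_s=\frac12(B_\eps^2-\eps)$ to obtain \eqref{milstein}.
\vspace{4pt}

\noindent\emph{Step 2: The flow.} We have $\|\Phi_y(h)-h\|\le C|y|$ and
$\|\Phi_y(h)-h-y\sigma_0\|\le Cy^2$. So
$\frac{d}{dy}\Phi_y(h)=\sigma(\Phi_y(h))$ also has an expansion of the form
\eqref{rho}. Integrating it in $y$ and setting $y=B_\eps$ gives
\[
\Phi_{B_\eps}(h)=h+\sigma_0B_\eps+\tfrac12\kappa B_\eps^2+o(\eps).
\]
By Gronwall's lemma $\|\Phi_y(h+g)-\Phi_y(h)-g\|\le(e^{C|y|}-1)\|g\|$. Hence
$\Phi_{B_\eps}(h+\eps b(h))=\Phi_{B_\eps}(h)+\eps b(h)+O(\eps^{3/2})$, which is
\eqref{milstein} again.
\end{proof}

\begin{theorem}\label{thm-gen}
For every $f\in\Lip$ and $\phi\in W^{1,2}(\mu)$,
\[
\lim_{\eps\downarrow0}\frac1\eps\,(f-P_\eps f,\phi)_\mu=a_\mu(f,\phi).
\]
\end{theorem}

\begin{proof}
Set $f_\eps(h):=\E\{f(\Phi_{B_\eps}(h))\}$. Recall that $\Phi_y$ is
$e^{C|y|}$-Lipschitz and moves points by at most $C|y|$. So the $f_\eps$ satisfy
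\eqref{lipe} with a common constant and tend to $f$ pointwise. Lemma \ref{lem-split},
\eqref{lipe}, \eqref{e1} and H\"older's inequality give
\[
\E\{f(r^h_\eps)\}=f_\eps(h+\eps b(h))+o(\eps).
\]
The discount factor contributes
\[
\E\big\{(\Theta^h_\eps-1)f(r^h_\eps)\big\}
=-\E\Big\{\int_0^\eps r^h_s(0)\,\Theta^h_s\,f(r^h_\eps)\,ds\Big\}
=-\eps\,h(0)f(h)+o(\eps),
\]
because $r^h$ is continuous and the integrand is bounded by $Ce^{C\Gamma^h}$. Adding
up, with $q_\eps$ as in Lemma \ref{lem-drift},
\begin{equation}\label{three}
P_\eps f-f=(f_\eps-f)+\eps\,q_\eps[b]-\eps\,h(0)f+o(\eps).
\end{equation}

Let $J$ be as in Lemma \ref{lem-flow} with $Z=\sigma$. By Fubini's theorem
\[
\frac1\eps(f_\eps-f,\phi)_\mu
=\frac1\eps\,\E\big\{J(\sqrt\eps B_1)-J(0)-\sqrt\eps B_1J'(0)\big\}
\ \to\ \tfrac12J''(0)=\tfrac12(\partial_\sigma f,\partial_\sigma^*\phi)_\mu .
\]
The limit follows from Taylor's formula, with domination by $CB_1^2e^{C|B_1|}$. Now
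\eqref{three}, Lemma \ref{lem-drift} and \eqref{dct} show that
\[
\frac1\eps(f-P_\eps f,\phi)_\mu\ \to\
-\tfrac12(\partial_\sigma f,\partial^*_\sigma\phi)_\mu
-(\partial_bf,\phi)_\mu+(h(0)f,\phi)_\mu .
\]
This is \eqref{form}, since
$\hat C(h)-Ah=\frac12\big(\Tr[D\sigma](h)-\langle\vartheta(h),h\rangle\big)\sigma(h)-b(h)$.
\end{proof}

\section{The variational inequality for $V$}\label{sec-vi}

We write $V(t)$ for $V(t,\cdot)$, and likewise for other functions. Following
\cite{CD}, set
\[
\mathcal K^p_\mu:=\{v\in\cV^p:v\ge0\ \mu\text{-a.e.}\},\qquad
\mathcal A_\mu(t;v):=\Big(\frac{\partial\Psi}{\partial t}(t),v\Big)_\mu
-a_\mu(\Psi(t),v).
\]
The next statement contains Theorems 6.1 and 6.3 of \cite{CD}.

\begin{theorem}\label{thm-main}
Let Assumptions \ref{ass1} and \ref{ass2} hold. For every $1<p<\infty$ the function
$u:=V-\Psi$ satisfies
\begin{gather}
u\in L^2(0,T;\cV^p)\cap C([0,T]\times\cH),\qquad
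\frac{\partial u}{\partial t}\in L^2(0,T;L^2(\mu)),\label{vi1}\\
u(T,\cdot)=0\ \text{ on }\cH,\qquad u\ge0\ \text{ on }[0,T]\times\cH,\label{vi2}
\end{gather}
and, for a.e.~$t\in[0,T]$ and all $v\in\mathcal K^p_\mu$,
\begin{equation}\label{vi3}
-\Big(\frac{\partial u}{\partial t}(t),v-u(t)\Big)_\mu+a_\mu(u(t),v-u(t))
-\mathcal A_\mu(t;v-u(t))\ge0 .
\end{equation}
In fact, outside a single null set of times, \eqref{vi3} holds for all non-negative
$v\in W^{1,2}(\mu)$. For every $(t,h)\in[0,T]\times\cH$ it is optimal to exercise at
the date $t+\tau^*(t,h)$ given by \eqref{tau}, when the price first equals the payoff.
\end{theorem}

\begin{proof}
The last claim is part of Theorem \ref{thm-stop}, and \eqref{vi2} is clear. By
Proposition \ref{prop-lip}, $u$ is continuous, is Lipschitz in $t$ for each $h$, and
$u(t)\in\Lip$ with a constant independent of $t$. Moreover
$|u|+\|Du\|+|\partial u/\partial t|\le N$ a.e. This proves \eqref{vi1}. It remains to
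prove \eqref{vi3}.
\vspace{4pt}

\noindent\emph{Step 1: The left-hand side as a limit.} By Fubini's theorem, almost
every $t\in(0,T)$ has the property that $V(\cdot,h)$ and $\Psi(\cdot,h)$ are
differentiable at $t$ for $\mu$-a.e.~$h$. Fix such a $t$. The left-hand side of
\eqref{vi3} equals $\ell(v)-\ell(u(t))$, where
\[
\ell(\phi):=-\Big(\frac{\partial V}{\partial t}(t),\phi\Big)_\mu+a_\mu(V(t),\phi).
\]
For $0<\eps<t$ set
\[
R_\eps:=V(t-\eps)-P_\eps V(t)=\big[V(t-\eps)-V(t)\big]+\big[V(t)-P_\eps V(t)\big].
\]
Apply dominated convergence to the first bracket and Theorem \ref{thm-gen} to the
second. This gives
\begin{equation}\label{ell}
\ell(\phi)=\lim_{\eps\downarrow0}\frac1\eps(R_\eps,\phi)_\mu,
\qquad\phi\in W^{1,2}(\mu).
\end{equation}
By the supermartingale property $R_\eps\ge0$. Hence $\ell(v)\ge0$ for every
non-negative $v\in W^{1,2}(\mu)$.
\vspace{4pt}

\noindent\emph{Step 2: $\ell(u(t))=0$.} Take $h\in\mathcal D$ and write
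$Y=Y^{t-\eps,h}$ and $\tau=\tau^*(t-\eps,h)$. By \eqref{mart},
\[
R_\eps(h)=\E\{Y_{\tau\wedge\eps}-Y_\eps\}
=\E\big\{(Y_\tau-Y_\eps)I_{\{\tau<\eps\}}\big\}.
\]
Set $\Delta_\eps:=Ce^{C\Gamma^h}\big(\eps+\sup_{s\le\eps}\|r^h_s-h\|\big)$. If $C$ is
large enough, Proposition \ref{prop-lip} gives
\[
|Y_s-Y_\eps|\le\Delta_\eps,\qquad
|u(t,h)-u(t-\eps+s,r^h_s)|\le\Delta_\eps,\qquad0\le s\le\eps .
\]
Since $u(t-\eps+\tau,r^h_\tau)=0$, the second bound shows that $u(t,h)\le\Delta_\eps$
on $\{\tau<\eps\}$. Therefore, by \eqref{e1} and \eqref{e3},
\[
0\le u(t,h)^kR_\eps(h)\le\E\big\{\Delta_\eps^{k+1}\big\}\le N(h)\,\eps^{(k+1)/2},
\qquad k=1,2 .
\]
The case $k=1$ shows that $\eps^{-1}u(t)R_\eps$ is dominated by $N$. The case $k=2$
shows that it tends to zero wherever $u(t,h)>0$, and elsewhere it vanishes. By
\eqref{ell} and dominated convergence $\ell(u(t))=0$. Together with Step 1 this proves
\eqref{vi3}.
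\end{proof}

\begin{remark}
Like the result of \cite{CD}, Theorem \ref{thm-main} says that $V-\Psi$ is a solution
of \eqref{vi1}--\eqref{vi3}. Uniqueness for this degenerate problem is left open in
\cite{CD}, and we do not address it.
\end{remark}

\appendix
\section{Appendix: the inclusion $\Lip\subset\cV^p$}

The argument is the usual one (cf.~\cite{DP}, Chapter 10). Let $f\in\Lip$ and
$f_n(h):=f(\sum_{i\le n}h_i\varphi_i)$. Each $f_n$ is a locally Lipschitz function of
$n$ variables, and $|f_n|+\|Df_n\|\le Ce^{C\|h\|}$ uniformly in $n$. Truncation and
mollification in $\R^n$ show that $f_n\in W^{1,2}(\mu)$. The sequence is bounded in that
Hilbert space and tends to $f$ in $L^2(\mu)$. So $f\in W^{1,2}(\mu)$ and
$f_n\rightharpoonup f$ in $W^{1,2}(\mu)$.

Let $\psi$ be a $C^1_b$ function of finitely many coordinates. Applying \eqref{ibp0} to
$f_n\psi$ and to $f\psi$ gives $(D_if_n,\psi)_\mu\to(D_if,\psi)_\mu$, where $D_if$ is
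the G\^ateaux derivative. Hence the two gradients of $f$ agree. Finally
$|f|+\|Df\|\le N$ implies $f\in\cV^p$ for all $1<p<\infty$.

\begin{thebibliography}{99}

\bibitem{BM} V.~Barbu, C.~Marinelli, \emph{Variational inequalities in Hilbert spaces
with measures and optimal stopping problems}, Appl.\ Math.\ Optim.\ 57 (2008), 237--262.

\bibitem{BL} A.~Bensoussan, J.L.~Lions, \emph{Applications of Variational Inequalities
in Stochastic Control}, North-Holland, 1982.

\bibitem{BF} G.~Bolli, G.~Ferrari, \emph{Continuous differentiability of the value
function for infinite-dimensional finite-horizon optimal stopping and related
variational inequalities}, arXiv:2607.03318 (2026).

\bibitem{CD} M.B.~Chiarolla, T.~De Angelis, \emph{Analytical pricing of American Put
options on a Zero Coupon Bond in the Heath-Jarrow-Morton model}, Stochastic Process.\
Appl.\ 125 (2015), doi:10.1016/j.spa.2014.09.021. Theorem numbers refer to the arXiv
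version.

\bibitem{CD2} M.B.~Chiarolla, T.~De Angelis, \emph{Optimal stopping of a Hilbert space
valued diffusion: an infinite dimensional variational inequality}, Appl.\ Math.\
Optim.\ 73 (2016), arXiv:1207.0720.

\bibitem{DP} G.~Da Prato, \emph{An Introduction to Infinite-Dimensional Analysis},
Springer, 2006.

\bibitem{DZ} G.~Da Prato, J.~Zabczyk, \emph{Stochastic Equations in Infinite
Dimensions}, Cambridge University Press, 1992.

\bibitem{DT} P.~D\"orsek, J.~Teichmann, \emph{A semigroup point of view on splitting
schemes for stochastic (partial) differential equations}, arXiv:1011.2651 (2010).

\bibitem{Doss} H.~Doss, \emph{Liens entre \'equations diff\'erentielles stochastiques
et ordinaires}, Ann.\ Inst.\ H.~Poincar\'e B 13 (1977), 99--125.

\bibitem{EK} N.~El Karoui, \emph{Les aspects probabilistes du contr\^ole stochastique},
in Lecture Notes in Math.\ 876, Springer, 1981.

\bibitem{Fil} D.~Filipovi\'c, \emph{Consistency Problems for Heath-Jarrow-Morton
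Interest Rate Models}, Lecture Notes in Math.\ 1760, Springer, 2001.

\bibitem{FMT} M.~Fuhrman, F.~Masiero, G.~Tessitore, \emph{Reflected BSDEs, optimal
control and stopping for infinite-dimensional systems}, ESAIM Control Optim.\ Calc.\
Var.\ 23 (2017), 1419--1445.

\bibitem{GS} D.~G\k{a}tarek, A.~\'Swi\k{e}ch, \emph{Optimal stopping in Hilbert spaces
and pricing of American options}, Math.\ Methods Oper.\ Res.\ 50 (1999), 135--147.

\bibitem{HJM} D.~Heath, R.~Jarrow, A.~Morton, \emph{Bond pricing and the term structure
of interest rates: a new methodology for contingent claims valuation}, Econometrica 60
(1992), 77--105.

\bibitem{JLL} P.~Jaillet, D.~Lamberton, B.~Lapeyre, \emph{Variational inequalities and
the pricing of American options}, Acta Appl.\ Math.\ 21 (1990), 263--289.

\bibitem{LM} D.~Lamberton, M.~Mikou, \emph{The critical price for the American put in
an exponential L\'evy model}, Finance Stoch.\ 12 (2008), 561--581.

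\bibitem{Mey} P.A.~Meyer, \emph{Probability and Potentials}, Blaisdell, 1966.

\bibitem{Mil} G.N.~Milstein, \emph{Approximate integration of stochastic differential
equations}, Theory Probab.\ Appl.\ 19 (1975), 557--562.

\bibitem{NV} J.~van Neerven, M.~Veraar, \emph{Maximal inequalities for stochastic
convolutions and pathwise uniform convergence of time discretisation schemes}, Stoch.\
Partial Differ.\ Equ.\ Anal.\ Comput.\ 10 (2022), arXiv:2006.06964.

\bibitem{NiVi} S.~Ninomiya, N.~Victoir, \emph{Weak approximation of stochastic
differential equations and application to derivative pricing}, Appl.\ Math.\ Finance 15
(2008), 107--121.

\bibitem{Ph} R.R.~Phelps, \emph{Gaussian null sets and differentiability of Lipschitz
map on Banach spaces}, Pacific J.\ Math.\ 77 (1978), 523--531.

\bibitem{Sus} H.J.~Sussmann, \emph{On the gap between deterministic and stochastic
ordinary differential equations}, Ann.\ Probab.\ 6 (1978), 19--41.

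\end{thebibliography}

\end{document}
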